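\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\bn}{\beta_{\nom}}
\newcommand{\gn}{\gamma_{\nom}}
\newcommand{\un}{\bu_{\nom}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\gmax}{\gamma_{\max}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\lav}{\ell^{\mathrm{av}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\OCPT}{\mathrm{OCP}_T}

\newdefinition{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

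\title{Long-Run Near-Optimality of MPC without Terminal Ingredients for an SEIRS Epidemic Model with Strong Quarantine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study model predictive control (MPC) of the SEIRS epidemic model, in which immunity wanes, under a hard infection cap and bounds on social distancing and quarantine.
We assume that maximal quarantine alone suppresses the disease and that the waning rate and the cap obey explicit upper bounds.
For a quadratic running cost that penalises both infections and interventions, we prove that MPC without terminal ingredients or discounting, with a sufficiently long prediction horizon $T$, is recursively feasible on the whole admissible set and attains the optimal long-run average cost up to $O(\ln T/\sqrt T)$.
No dissipativity or turnpike property is assumed.
The result covers parameters for which the closed loop strictly outperforms every endemic equilibrium.
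\end{abstract}

\end{frontmatter}

\section{Introduction}

In a compartmental epidemic model with permanent immunity, see for example \cite{Het}, the supply of susceptible individuals is finite and every outbreak ends.
If immunity wanes, the disease can persist and interventions may be needed indefinitely.
A controller must then be judged by its cost per unit of time.

Model predictive control (MPC), see \cite{GP}, replaces such an unending problem by a sequence of finite-horizon optimal control problems (OCPs).
It is attractive for epidemics because it can enforce a hospital capacity, and it was applied to Covid-19 in \cite{Grundel,Koehler}, among many others.
Guarantees for the closed loop are mostly obtained with terminal ingredients, as in \cite{Sauerteig} for the SEIR model and in \cite{Talaei} for a network model.

The starting point of this paper is the work of Esterhuizen, Sauerteig, Streif and Worthmann \cite{ESSW}, who remove the terminal ingredients for the constrained SEIR model.
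Their analysis rests on bounds for the infinite-horizon value function and on the decrease of the susceptible compartment, and they name reinfection as an open problem.
In \cite{Melhani}, MPC without terminal ingredients is applied to a model with waning immunity and a soft capacity constraint.
Turnpike behaviour is demonstrated there numerically, and the verification of the underlying hypotheses is left open.

Long-run performance is the subject of economic MPC.
Gr\"une \cite{Gruene} proved approximate optimality without terminal ingredients for systems that are strictly dissipative at a steady state and suitably controllable.
If periodic operation is optimal, M\"uller and Gr\"une \cite{MG} showed in discrete time that the scheme can stay far from optimal for arbitrarily long horizons.
Their remedy is to implement a whole period at once, while \cite{Schwenkel} discounts the running cost.
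Both results assume strict dissipativity at a periodic orbit.

These tools do not settle the problem with reinfection.
In our setting the infinite-horizon value function is infinite as soon as anyone is infected, so the cheapest steady state, the disease-free one, cannot be approached at finite cost.
Moreover, alternating between suppression and release can be cheaper than every endemic equilibrium.

In this paper we keep the constraints, cost and algorithm of \cite{ESSW} and add a flow from the removed to the susceptible compartment.
Our main result is that the long-run average cost of the closed loop exceeds the optimum over all admissible inputs by at most $C\ln T/\sqrt T$, whatever the optimal regime looks like.
We require a long horizon $T$, a control horizon of at most $\sqrt T$, a positive weight on interventions, and Assumption~\ref{ass} (strong quarantine, slow waning and a low cap).
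The parameters used in \cite{Sauerteig,ESSW} satisfy this assumption whenever immunity lasts at least 72 days on average.

The proof lengthens an optimal trajectory by slowing it down slightly in many places.
The idea comes from weak KAM theory, where the conservation of energy and small changes of speed are used to prove convergence of the Lax--Oleinik semigroup \cite{Fathi,DS}.
That theory concerns fully actuated systems on compact manifolds.
Here the inputs saturate, the cap may be active and the prevalence may be arbitrarily small, so most of the work lies in showing that enough such places exist.

Section~\ref{sec:model} introduces the model and the relevant sets.
Section~\ref{sec:MPC} analyses the OCP and closes with the main result, Theorem~\ref{thm}.
Section~\ref{sec:ex} gives two examples and Section~\ref{sec:concl} concludes.

\section{Constrained SEIRS Model and Sets of Interest}\label{sec:model}

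\subsection{Constrained SEIRS Model}

The proportions of susceptible, exposed, infectious and removed individuals evolve according to
\begin{equation}\label{eq:model}
\begin{aligned}
\dot S&=-\beta SI+\omega R, &\qquad \dot E&=\beta SI-\eta E,\\
\dot I&=\eta E-\gamma I, & \dot R&=\gamma I-\omega R,
\end{aligned}
\end{equation}
with $S+E+I+R=1$.
Here $\eta^{-1}>0$ is the mean incubation time and $\omega^{-1}>0$ is the mean duration of immunity.
The state is $\x=(S,E,I)$.
The measurable input $\bu=(\beta,\gamma)$ describes social distancing and quarantine, and takes values in
\[
\mathbb U:=[\bmin,\bn]\times[\gn,\gmax],\qquad 0<\bmin<\bn,\quad 0<\gn<\gmax.
\]
The value $\un:=(\bn,\gn)$ means no intervention.
With a cap $\Imax>0$, the state constraint set is
\[
\X:=\{\x\in[0,1]^3: S+E+I\le1,\ I\le\Imax\}.
\]
The simplex is forward invariant, so only the cap can be violated.
A \emph{process} is a solution of \eqref{eq:model} on an interval, together with its input, that satisfies $I\le\Imax$.
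We abbreviate
\[
N:=1-S,\qquad \rho:=E+I,\qquad \rmax:=(1+\gmax/\eta)\Imax .
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $\gn<\bn<\gmax$, and for some $a\ge3$,
\begin{gather}
\Big(\frac1\eta+\frac1{\gmax}\Big)\big(\omega+(a-1)\bmin\Imax\big)\le1-\frac{\bmin}{\gmax}-\frac1a,\label{eq:A1}\\
a\rmax\le\min\{1,\gn/\bmin\}.\label{eq:A2}
\end{gather}
\end{assumption}

Thus the disease spreads if nothing is done, and maximal quarantine suppresses it.
Given this, \eqref{eq:A1} and \eqref{eq:A2} hold for all sufficiently small $\omega$ and $\Imax$, regardless of their ratio.
Note that \eqref{eq:A1} implies $\omega<\eta$.

The letters $c$ and $C$ denote positive constants that may change from line to line.
They depend only on the model parameters and on the cost weight $\lambda$ introduced below.

\subsection{The admissible set and an absorbing box}

The \emph{admissible set} $\A$ consists of the points of $\X$ from which there is a process on $[0,\infty)$.
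To treat small infection numbers uniformly we use, for $I>0$, the coordinates $\z=(S,y,w)$ with $y:=E/I$ and $w:=\ln I$.
The dynamics become $\dot\z=f(\z,\bu)$, that is,
\begin{equation}\label{eq:z}
\begin{aligned}
\dot S&=-\beta Se^w+\omega\big(1-S-(1+y)e^w\big),\\
\dot y&=\beta S+(\gamma-\eta)y-\eta y^2,\qquad \dot w=\eta y-\gamma .
\end{aligned}
\end{equation}
Let $y_+$ be the positive root of $\bn+(\gmax-\eta)y-\eta y^2$.
Since $\bn<\gmax$, we can fix $\bar y$ with $y_+<\bar y<\gmax/\eta$.
Define
\[
\K:=[S_0,1]\times[y_0,\bar y]\times(-\infty,\ln\Imax],
\]
where $S_0:=\omega/(3(\bn+\omega))$ and $y_0:=\bmin S_0/(2(\eta+\gmax))$.
On $\K$ we have $\rho\le\rmax\le1/3$, and $f$ is bounded and Lipschitz.
We identify $\x$ with $\z$.
The box contains points with $R<0$, and we also allow processes from these points, as an auxiliary device.

The next lemma says that every outbreak enters $\K$ within a fixed time, and that the cap can be maintained from there.

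\begin{lemma}\label{lem:box}
The following assertions hold.
\begin{enumerate}
\item A process that starts in $\K$ stays in $\K$ and can be continued for all time.
\item There is a $t_0$ such that every process on $[0,t_0]$ that starts in $\X$ with $\rho>0$ ends in $\K$.
\end{enumerate}
Hence every process of duration at least $t_0$ that starts in $\X$ lies in $\A$.
\end{lemma}
\begin{proof}
We have $\dot y\le\bn+(\gmax-\eta)y-\eta y^2$.
Because of the quadratic term, $y$ falls below $\bar y$ within a time that is independent of its initial value, and it stays there.
From then on $\dot S\ge2\omega/3-(\bn+\omega)S$, so $S$ enters $[S_0,1]$ within a bounded time and stays there.
After that, $\dot y\ge\bmin S_0-(\eta+\gmax)y$ gives the same conclusion for $y\ge y_0$.
In $\K$ the input $\gamma=\gmax$ yields $\dot w\le\eta\bar y-\gmax<0$.
Finally, the points of $\X$ with $\rho=0$ belong to $\A$. \qed
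\end{proof}

We will use the following \emph{capping} of a feedback with values in $\mathbb U$ whose closed-loop vector field is Lipschitz in $\x$.
Starting in $\K$, add to the flow $\gamma I$ a term $m(t)\ge0$ that vanishes where $I<\Imax$ and keeps $I\le\Imax$.
Such a solution exists, by Picard iteration with the one-dimensional Skorokhod reflection map.
Almost everywhere on $\{I=\Imax\}$ the total removal rate equals $\eta y\le\eta\bar y<\gmax$, so the result is a process.

\section{MPC without Terminal Ingredients}\label{sec:MPC}

\subsection{The Finite-Horizon Optimal Control Problem}

We take the running cost of \cite{ESSW} with a weight $\lambda\in(0,1)$,
\[
\ell(\x,\bu):=\lambda(E^2+I^2)+(1-\lambda)\Vert\bu-\un\Vert^2 .
\]
Let $\U_T(\x^0)$ be the set of inputs that generate a process on $[0,T]$ from $\x^0$, and define $\U_\infty(\x^0)$ likewise.
We consider
\[
\OCPT:\quad V_T(\x^0):=\min_{\bu\in\U_T(\x^0)}J_T(\x^0,\bu),\qquad J_T(\x^0,\bu):=\int_0^T\ell(\x(t),\bu(t))\,\dee t .
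\]
The dynamics are affine and the cost is convex in $\bu$, so a minimiser exists whenever $\U_T(\x^0)\ne\emptyset$, see \cite{Cesari}.

\subsection{The MPC scheme}

Algorithm~\ref{alg} is the scheme of \cite{ESSW}.
We denote the input that it produces by $\bu^{\mathrm{MPC}}$.

\begin{algorithm}[h]
\caption{MPC without terminal ingredients}\label{alg}
\textbf{Input}: prediction horizon $T$, control horizon $\delta\in(0,T]$, state $\x^0\in\A$.\\
For $k=0,1,2,\dots$:
\begin{enumerate}
\item Choose any global minimiser of $\OCPT$ at $\x^k$.
\item Apply it for the time $\delta$ and call the resulting state $\x^{k+1}$.
\end{enumerate}
\end{algorithm}

\subsection{The Value Function and the Optimal Average Cost}

Our first proposition says that any process can be imitated from a nearby state, at an extra cost that does not grow with the horizon.

\begin{proposition}\label{prop:lip}
There is an $L$ such that $|V_T(\tilde\z^0)-V_T(\z^0)|\le L\Vert\tilde\z^0-\z^0\Vert$ for all $T\ge0$ and all $\z^0,\tilde\z^0\in\K$.
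\end{proposition}
\begin{proof}
As $\K$ is convex, we may assume that $d:=\Vert\tilde\z^0-\z^0\Vert$ is below a small constant.
Take an optimal process from $\z^0$ and let $j:=\beta SI$ be its incidence.
We construct a process from $\tilde\z^0$, marked by tildes.
Write $\Delta S:=\tilde S-S$ and so on.
Let $P,P_-$ be the positive and negative parts of $\Delta E$, and $Q,Q_-$ those of $\Delta I$.

Choose $\tilde\beta$ so that $\tilde\jmath=\tilde\beta\tilde S\tilde I$ is the point of $[\bmin\tilde S\tilde I,\bn\tilde S\tilde I]$ nearest to $j$.
Choose $\tilde\gamma\ge\gamma$ by
\[
\tilde\gamma\tilde I=\gamma\tilde I+(\gmax-\gamma)Q+m,
\]
where $m$ is the capping term.
Note that $m=0$ where $\Delta I<0$.
Almost everywhere,
\begin{equation}\label{eq:diff}
\begin{aligned}
\dot P&\le\mathbf 1_{\{P>0\}}(\Delta j)^+-\eta P, & \dot Q&\le\eta P-\gmax Q-m,\\
\dot P_-&\le(\Delta j)^--\eta P_-, & \dot Q_-&\le\eta P_--\gamma Q_-,\\
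\Delta\dot R&=\gmax Q-\gamma Q_-+m-\omega\Delta R.
\end{aligned}
\end{equation}
With $\Delta(SI)=S\Delta I+\tilde I\Delta S$, the choice of $\tilde\jmath$ gives
\begin{equation}\label{eq:dj}
(\Delta j)^+\le\bmin(\Delta(SI))^+,\qquad(\Delta j)^-\le\beta(\Delta(SI))^- .
\end{equation}

\emph{Step 1: a lower bound for $\Delta S$.}
Put $\omega_1:=\omega+(a-1)\bmin\Imax$ and $b:=a(1-\omega_1/\eta)$.
Condition \eqref{eq:A1} gives $b(\gmax-\omega_1)\ge\gmax+a\bmin$, and so $1<b<a$.
Let $\xi:=-\Delta R-aP-bQ$.
Then
\[
\Delta S=\xi+(a-1)P+(b-1)Q+P_-+Q_- .
\]
Where $\xi<0$ and $P>0$, it follows from \eqref{eq:dj} that
\[
(\Delta j)^+\le\bmin Q+\bmin\Imax\big((a-1)P+(b-1)Q+Q_-\big).
\]
Using \eqref{eq:diff} and $a(b-1)\le(a-1)b$, we obtain on $\{\xi<0\}$
\begin{align*}
\dot\xi+\omega\xi\ge{}&\big[a(\eta-\omega_1)-b\eta\big]P+\big[b(\gmax-\omega_1)-\gmax-a\bmin\big]Q\\
&+\big[\gn-a\bmin\Imax\big]Q_-+(b-1)m\ \ge\ 0,
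\end{align*}
where the third bracket is nonnegative by \eqref{eq:A2}.
Therefore
\begin{equation}\label{eq:xi}
\xi\ge-Cde^{-\omega t},\qquad \Delta S\ge Q_--Cde^{-\omega t}.
\end{equation}

\emph{Step 2: the state error is integrable.}
We weight infected individuals by their reproductive values $p_1,p_2$, defined by
\[
\dot p_1=\eta(p_1-p_2),\qquad\dot p_2=\gamma p_2-\beta Sp_1,\qquad p_1(T)=p_2(T)=1/\rho(T).
\]
Then $p_1E+p_2I\equiv1$.
In reversed time the ratio $r=p_2/p_1$ solves $r'=\beta S+(\eta-\gamma)r-\eta r^2$, so it stays between positive constants.
Hence $c\le p_iI\le C$ for $i=1,2$.

Treating the cases $\Delta I<0$ and $\Delta I\ge0$ separately, \eqref{eq:dj} and \eqref{eq:xi} give $(\Delta j)^-\le\beta(S-\tilde I)^+Q_-+CIde^{-\omega t}$.
Thus $Z_-:=p_1P_-+p_2Q_-$ satisfies
\[
\dot Z_-\le p_1\big((\Delta j)^--\beta SQ_-\big)\le-p_1\beta\min\{S,\tilde I\}Q_-+Cde^{-\omega t}.
\]
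Since $Z_-(0)\le Cd$, we get $Z_-\le Cd$, and so $\tilde I\ge I/2$ for small $d$.
The same inequality now yields $\int_0^TQ_-\le Cd$, and \eqref{eq:diff} yields $\int_0^TP_-\le Cd$.

Next, $\Delta R\le-\xi\le Cde^{-\omega t}$ and $\Delta\dot R\ge-\gmax Q_--\omega\Delta R$, so $\int_0^T|\Delta R|\le Cd$.
As $aP+bQ=-\Delta R-\xi$, we conclude that
\begin{equation}\label{eq:L1}
\int_0^T\big(|\Delta S|+|\Delta E|+|\Delta I|\big)\,\dee t\le Cd .
\end{equation}

\emph{Step 3: the additional intervention is integrable.}
If $\Delta(SI)>0$, then $\Delta j\ge0$ and $\tilde\beta\le\beta$.
Otherwise $\Delta j\le0$ and $\tilde\beta\ge\beta$.
In both cases
\[
(\Delta j)^+\le\beta SQ+\beta\tilde I|\Delta S|-(\beta-\tilde\beta)^+\tilde S\tilde I .
\]
Let $Z_+:=p_1P+p_2Q$ and $\nu:=(\beta-\tilde\beta)^++\tilde\gamma-\gamma$.
Since $1/2\le\tilde I/I\le1+CZ_+$,
\[
\dot Z_+\le p_1\big((\Delta j)^+-\beta SQ\big)-p_2(\tilde\gamma-\gamma)\tilde I\le C(1+Z_+)|\Delta S|-c\nu .
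\]
Gr\"onwall's lemma and \eqref{eq:L1} give $Z_+\le Cd$ and then $\int_0^T\nu\le Cd$.
Finally, $\ell(\tilde\x,\tilde\bu)-\ell(\x,\bu)\le C(P+Q+\nu)$.
Hence $V_T(\tilde\z^0)\le V_T(\z^0)+Cd$, and the two points can be exchanged. \qed
\end{proof}

A \emph{chain} is a finite sequence of processes in $\K$.
Its \emph{price} is the sum of their costs plus $L$ times the sum of the jumps in $\z$ between consecutive processes.
Dynamic programming and Proposition~\ref{prop:lip} show that
\begin{equation}\label{eq:chain}
V_T(\z^0)\le\text{the price of any chain of total duration $T$ from $\z^0$}.
\end{equation}
The function $\bar V(T):=\sup_\K V_T$ is finite, nondecreasing and, by Lemma~\ref{lem:box}, subadditive.
So we may define
\[
\lav:=\lim_{T\to\infty}\bar V(T)/T .
\]
The next lemma shows that this rate is the same for every initial state, and estimates the speed of convergence along suitable horizons.

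\begin{lemma}\label{lem:av}
The following assertions hold.
\begin{enumerate}
\item $V_T(\z)/T\to\lav$ for every $\z\in\K$, and $\lav>0$.
\item For every large $H$ there is an $H'\in[H,2H]$ with $\bar V(H')\le\lav H'+C\ln H$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $g>0$ solve $(g+\eta)(g+\gn)=\eta\bn$ and put $Y:=E+(1+g/\eta)I$.
Then $\dot Y=gY+[\beta S-(1+g/\eta)(\gamma+g)]I$, and hence in $\K$
\begin{equation}\label{eq:growth}
\tfrac{\dee}{\dee t}\ln Y\ge g-C\big(\Vert\bu-\un\Vert+N\big),\qquad\dot N\le C_1I-\omega N,
\end{equation}
for a constant $C_1$.
Fix a small $I_0\in(0,\Imax)$.
Under $\un$, and as long as $I\le I_0$, the growth rate of $Y$ exceeds $g/2$ after a bounded time.
So $\un$ raises $I$ from any lower level to $I_0$ at a cost of at most $C$.
Fix $\z^\circ\in\K$ with $I=I_0$.
The states with $I\ge I_0$ lie at a bounded distance from $\z^\circ$, so Proposition~\ref{prop:lip} gives
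\begin{equation}\label{eq:sup}
\bar V(T)\le V_T(\z^\circ)+C,
\end{equation}
and then the convergence for every $\z$.
Integrating \eqref{eq:growth} along an optimal process and using the Cauchy--Schwarz inequality gives $gT\le C+C\sqrt{TV_T(\z^\circ)}$.
Thus $\lav>0$.

2. Call a chain a \emph{loop} if it is closed by a final jump to its initial point, included in the price, and $w$ never jumps.
Follow a long optimal process from $\z^\circ$, return to the level $I_0$ at bounded cost (with $\un$ from below or $\gmax$ from above), and jump to $\z^\circ$.
This gives a loop of some duration $\tau\ge H$ whose price per unit time is at most $\lav+1/H$.

Extend $w$ periodically.
The continuous function $w(t+\tau/2)-w(t)$ takes opposite values at $0$ and $\tau/2$, so it vanishes at some $t$.
Cutting at $t$ and $t+\tau/2$ produces two loops of duration $\tau/2$, and raises the total price by at most $C$.
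Keep the cheaper one and repeat until the duration $H'$ lies in $[H,2H]$.
The increases in the price per unit time form a geometric series with sum at most $C/H$.
So the final loop has price at most $\lav H'+C$.

Suppose that the maximum of $I$ on this loop is below $I_0/H$.
Translate $w$ so that the maximum equals $I_0/H$.
The translated curve solves \eqref{eq:z} up to an error of $C/H$.
Cut it into pieces of duration at most one, with a cut at the maximum, and replace each piece by the true solution with the same input and initial point.
For large $H$ the cap is respected, and the price grows by at most $C$.

In either case we have a closed chain through a point $\z^1$ with $I\ge I_0/H$, and \eqref{eq:chain} gives $V_{H'}(\z^1)\le\lav H'+C$.
As $\Vert\z^1-\z^\circ\Vert\le C+\ln H$, Proposition~\ref{prop:lip} and \eqref{eq:sup} complete the proof. \qed
\end{proof}

\subsection{The Structure of Long Optimal Processes}

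From now on, an \emph{optimal process} is a minimiser of $\OCPT$, $T\ge1$, that starts in $\K\cap\X$.

\begin{lemma}\label{lem:holder}
After modification on a null set, the input of every optimal process satisfies $\Vert\bu(t)-\bu(t')\Vert\le C|t-t'|^{1/2}$.
\end{lemma}
\begin{proof}
See the appendix. \qed
\end{proof}

Along an optimal process let $v:=I/N\in(0,1]$, which satisfies
\[
\dot v=v\big(\eta y-\gamma+\omega-(\beta S+\omega(1+y))v\big).
\]
The curves $\zeta:=(S,y,I,v,\beta,\gamma)$ are uniformly bounded and equicontinuous.
A \emph{limit process} is a locally uniform limit on $\R$ of shifts $\zeta_k(t_k+\cdot)$ of optimal processes with horizons $T_k$, where $t_k\to\infty$ and $T_k-t_k\to\infty$.

A limit process solves the differential equations for $S,y,I,v$ and has $R\ge0$.
Each of $I$ and $v$ is either everywhere positive or identically zero.
Boundedness in the past implies that $y\le y_+$, and that $S\equiv1$ if $I\equiv0$.

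Limit processes inherit a \emph{comparison property} from \eqref{eq:chain}: on a bounded interval, their cost is at most that of any competing process in $\K$ plus $L$ times the distances in $\z$ at the two ends.
If $I\equiv0$, we set $e^w=0$ in \eqref{eq:z}, for the competitor as well, and only differences of $w$ matter.
In that case the property follows by applying the competitor's input and initial offset to the approximating processes.

An input component is \emph{interior} if it lies strictly between its bounds.
A time $t$ of a limit process is \emph{regular} if $v(t)>0$ and one of the following holds:
\begin{itemize}
\item[(R1)] $I(t)<\Imax$ and $\beta(t)$ is interior;
\item[(R2)] $I(t)<\Imax$, $\gamma(t)$ is interior and $\beta$ is constant near $t$;
\item[(R3)] $\beta(t)$ and $\gamma(t)$ are both interior.
\end{itemize}
Let $\Sigma$ be the set of values of $\zeta$ at equilibria with $I=\Imax$ and exactly one interior input component.
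At an equilibrium $\gamma=\beta S<\bn$, and each of the conditions $\gamma=\gn$, $\beta=\bmin$ and $\beta=\bn$ determines at most one equilibrium on the cap.
So $\Sigma$ has at most three points.
Finally,
\[
\phi(\zeta):=N+|y-(\gn+g)/\eta|+\Vert\bu-\un\Vert
\]
measures the distance from uncontrolled exponential growth.
The following lemma lists the only ways in which a limit process can avoid regular times.

\begin{lemma}\label{lem:class}
Every limit process has at least one of the following properties:
\begin{itemize}
\item[(a)] it has a regular time;
\item[(b)] $v\equiv0$ or $\gamma\equiv\gmax$;
\item[(c)] it is constant, with its value in $\Sigma$;
\item[(d)] $\phi(\zeta(t))\to0$ as $t\to-\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (a), (b) and (c) fail.
By (R1), (R2) and continuity, the input is constant on each component of $\{I<\Imax\}$ and equals a corner of $\mathbb U$ there.
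Where $I=\Imax$ we have $\dot I=0$, so $\gamma=\eta y<\gmax$.
A component with $\gamma=\gmax$ would thus be all of $\R$, which is excluded.
Hence $\gamma=\gn$ off the cap and $\gamma<\gmax$ everywhere.
By (R3), the open sets
\[
O_\beta:=\{t:\beta(t)\text{ is interior}\},\qquad O_\gamma:=\{t:\gamma(t)>\gn\}
\]
are disjoint, and $I=\Imax$ on both.

\emph{Step 1: $O_\gamma$ is empty or a half-line $(t_1,\infty)$.}
On a component of $O_\gamma$ the input $\beta$ is constant, and $(S,E)$ solves an affine system with the Hurwitz matrix
\begin{equation}\label{eq:B}
B=\begin{pmatrix}-\beta I-\omega&-\omega\\ \beta I&-\eta\end{pmatrix}.
\end{equation}
If the component were unbounded below, the bounded solution would be constant and (c) would hold.
So it has a left endpoint $t_1$, where $\eta E(t_1)=\gn\Imax$ and $\dot E(t_1)\ge0$.
If $\dot E(t_1)>0$, then $\dot I<-\gn(I-\Imax)$ just before $t_1$, which contradicts $I(t_1)=\Imax$.
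Thus $\dot E(t_1)=0$.

On the component, $E$ is a nonconstant solution of $\ddot E+a_1\dot E+a_0(E-\bar E)=0$ with constants $\bar E$ and $a_0,a_1>0$.
The energy $\dot E^2+a_0(E-\bar E)^2$ decreases strictly.
So $E$ never returns to $E(t_1)$, and there is no right endpoint.

\emph{Step 2: $O_\beta$ is bounded below.}
On $O_\beta$ we have $\eta E=\gn\Imax$, $\beta S=\gn$ and $\dot S=\omega(\bar S-S)$, with $\bar S:=1-\Imax(1+\gn/\eta+\gn/\omega)$.
A component that is unbounded below would again give (c).
On a bounded component $S$ runs monotonically from one of the values $\gn/\bmin$ and $\gn/\bn$ to the other, in a direction that is determined by $\bar S$.
Between two such components, $\beta$ would have to cross its range in the opposite direction.
So there is at most one bounded component.

By Steps 1 and 2, the input equals $(\bmin,\gn)$ or $\un$ on some left half-line.
We work on this half-line.

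\emph{Step 3: the input is not $(\bmin,\gn)$.}
Suppose that it is.
We first show $S\ge\rmax$, which is clear if $I\equiv0$.
Otherwise let $S^*:=\gn/\bmin\ge3\rmax$ and $\psi(r):=r-1-\ln r$.
If $S(t)<S^*$, consider the maximal interval $(t_1,t]$ on which $S<S^*$.
There,
\[
\tfrac{\dee}{\dee t}\big(\rho+S^*\psi(S/S^*)\big)=\omega R(1-S^*/S)\le0,\qquad\dot\rho=-\bmin(S^*-S)I .
\]
If $t_1$ is finite, then $S(t_1)=S^*$.
If not, the second equation shows that $I$ is bounded away from zero and that $S^*-S$ is integrable, so $S\to S^*$ along a sequence tending to $-\infty$.
In both cases $\psi(S(t)/S^*)\le\rmax/S^*\le1/3<\psi(1/3)$.
Hence $S(t)>S^*/3\ge\rmax$.

On an interval of length $\tau$, let $\bar I$ solve $\dot{\bar I}=\omega(I-\bar I)$ with initial value $0$.
For small $\varepsilon>0$ define a competitor by
\begin{gather*}
\tilde S=S+\varepsilon\bar I,\qquad\tilde E=E,\qquad\tilde I=(1-\varepsilon)I,\\
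\tilde\beta=\frac{\bmin S}{(1-\varepsilon)\tilde S},\qquad\tilde\gamma=\gn+\frac{\varepsilon\eta y}{1-\varepsilon},
\end{gather*}
so that $\tilde y=y/(1-\varepsilon)\le\bar y$ and $\tilde w=w+\ln(1-\varepsilon)$.
Since $\bar I\le\Imax<\rmax\le S$, we have $\tilde\beta\ge\bmin+c\varepsilon$.
The comparison property gives $c\varepsilon\tau\le C\varepsilon^2\tau+C\varepsilon$.
This is false for large $\tau$ and small $\varepsilon$.

\emph{Step 4: the input $\un$ leads to (d).}
If $I>0$, multiply $E$, $I$ and $R$ by $1-\varepsilon$ and use the input $(\bn S/\tilde S,\gn)$.
On an interval of length $\tau$ the comparison property gives
\[
(2\varepsilon-\varepsilon^2)\lambda\int(E^2+I^2)\,\dee t\le C\varepsilon^2\tau+C\varepsilon .
\]
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ shows that $I^2$ is integrable on the half-line.
As $I$ is Lipschitz, $I(t)\to0$ for $t\to-\infty$, which also holds if $I\equiv0$.
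By \eqref{eq:growth}, $N(t)\to0$.
Every limit of shifts of $y$ towards $-\infty$ therefore solves $\dot y=\bn+(\gn-\eta)y-\eta y^2$ on $\R$ with values in $[y_0,\bar y]$.
The only such solution is the constant $(\gn+g)/\eta$. \qed
\end{proof}

\subsection{Recursive Feasibility and Long-Run Performance}

We now change the duration of pieces of an optimal process.
Call its arc on $[t_1,t_2]$ \emph{$(M,\epsilon)$-elastic} if there is a slope $h\in\R$ with the following property.
For each $|s|\le1/M$ there is a process from $\z(t_1)$ of duration $t_2-t_1+s$ whose cost, plus $L$ times the distance of its endpoint from $\z(t_2)$, exceeds the cost of the arc by at most
\begin{equation}\label{eq:el}
hs+Ms^2+\epsilon|s| .
\end{equation}

\begin{lemma}\label{lem:el}
The following assertions hold.
\begin{enumerate}
\item If $t$ is a regular time of a limit process, there are $r,M>0$ such that the arcs of the approximating processes on $[t_k+t,t_k+t+r]$ are $(M,0)$-elastic for all large $k$.
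\item There are an $M$ and neighbourhoods of the points of $\Sigma$ such that every arc of duration $\Lambda\ge1$ on which $\zeta$ stays in one of them is $(M,Me^{-c\Lambda})$-elastic.
\item There are $\kappa,M>0$ such that every arc of duration one on which $\phi\le\kappa$ has the above property for $0\le s\le1/M$, with $h=\lav$ and $\epsilon=0$.
We call such arcs \emph{free}.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the new clock run at the rate $1+s\theta(t)$, where $\theta$ has integral one over the arc.
In the old time variable the new process solves $\dot{\tilde\z}=(1+s\theta)f(\tilde\z,\tilde\bu)$ and costs $\int(1+s\theta)\ell(\tilde\x,\tilde\bu)\,\dee t$.
In parts 1 and 2 we take $\theta$ smooth, with support inside the arc and within its first unit of time.
The constructions below are then twice differentiable in $s$, with uniform bounds.
So the cost changes by $hs+O(s^2)$, and it remains to check the constraints and the endpoint.

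1. Divide $E$, $I$ and $R$ by the value of $I$ at the start of the arc.
Since $v(t)>0$, the scaled variables converge as $k\to\infty$, and the scaled $E$ and $I$ stay away from zero.
The scaled equations are polynomial with convergent coefficients.
Choose $r$ so small that the relevant condition (R1), (R2) or (R3) holds throughout $[t,t+r]$.

We claim that the linearisation along the limit is controllable on this interval by the interior input.
Its adjoint equation, in the variables $(E,I,R)$, is
\begin{gather*}
\dot q_1=(\beta I+\eta)q_1-\eta q_2,\qquad\dot q_2=\gamma(q_2-q_3)-\beta(S-I)q_1,\\
\dot q_3=\beta Iq_1+\omega q_3,
\end{gather*}
where $S$ and $I$ are the unscaled limits.
We must show that a solution which annihilates the input direction is zero.
In case (R1), $q_1\equiv0$ forces $q_2\equiv0$ and then $q_3\equiv0$.
In case (R2), $q_2\equiv q_3$ forces $\omega q_3=-\beta Sq_1$.
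Differentiating this identity gives
\[
q_1\big[\omega(I+R)+(\eta-\omega)S+\eta\beta S^2/\omega\big]=0 .
\]
The bracket is positive, so $q\equiv0$.

In case (R3) we preserve the cap by keeping $\tilde I=I$, with
\begin{equation}\label{eq:hold}
\tilde\gamma=\eta\tilde y-\dot w/(1+s\theta).
\end{equation}
What remains is the system
\[
\dot{\tilde E}=(1+s\theta)(\tilde\beta\tilde SI-\eta\tilde E),\qquad\dot{\tilde R}=(1+s\theta)(\eta\tilde E-\omega\tilde R)-\dot I .
\]
Its linearisation is controllable by $\beta$, which drives $E$, which in turn drives $R$.

In each case the controllability Gramians of the approximating arcs are uniformly invertible for large $k$.
Adding $s$ times a uniformly bounded function to the interior input therefore cancels the displacement of the endpoint to first order.
The remaining displacement is $O(s^2)$, also in $\z$, and the constraints hold for small $|s|$.

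2. If $\gamma$ is interior at the point of $\Sigma$, keep $\tilde I=I$ and $\tilde\beta=\beta$, and use \eqref{eq:hold}.
Beyond the support of $\theta$, the error $(\Delta S,\Delta E)$ solves the linear system with the now time-varying matrix \eqref{eq:B}.
So $|\Delta S|+|\Delta E|$ decays at least at the rate $\min\{\omega,\eta-\omega\}$.

If $\beta$ is interior, keep $\tilde I=I$ and set
\[
\tilde\gamma-\gn=\frac{\gamma-\gn}{1+s\theta},\qquad\eta\tilde y-\gn=\frac{\eta y-\gn}{1+s\theta}.
\]
Then the equation for $w$ holds and $\tilde\gamma\ge\gn$.
The equation for $\tilde E=\tilde yI$ determines the incidence $\tilde\jmath$, and the incidence determines $\tilde S$ and $\tilde\beta=\tilde\jmath/(\tilde SI)=\beta+O(s)$.
Beyond the support of $\theta$ we have $\Delta E=0$ and $\Delta\dot S=-\omega\Delta S$.

In both cases the input is admissible for small neighbourhoods and small $|s|$.
The perturbation and its first two derivatives in $s$ decay exponentially in time.
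So the bounds are independent of $\Lambda$, and the endpoint moves by at most $C|s|e^{-c\Lambda}$.

3. Take $\theta\equiv1$ and $\tilde\bu=\bu+\frac{s}{1+s}\,\dot w\,(-y/S,\,1)$.
For small $\kappa$ the cap is inactive, $\bu$ is close to $\un$ and $\dot w$ is close to $g>0$.
So $\tilde\bu$ is admissible for small $s\ge0$.
We compute
\[
(1+s)f(\z,\tilde\bu)-f(\z,\bu)=s\,(\dot S+\dot wE,\ \dot y,\ 0)=O(\kappa s).
\]
Hence $\tilde\z-\z=O(\kappa s)$, and the total excess is at most $C\kappa s+Cs^2$.
As $\lav>0$, we can choose $\kappa$ with $C\kappa\le\lav$. \qed
\end{proof}

The next proposition is the key estimate.
It says that lengthening a long horizon, even slightly, costs hardly more than the optimal average rate.

\begin{proposition}\label{prop:inc}
For all sufficiently large $T$, all $\z^0\in\K\cap\X$ and all $s\in[0,2\sqrt T]$,
\[
V_{T+s}(\z^0)\le V_T(\z^0)+s\Big(\lav+C\frac{\ln T}{\sqrt T}\Big).
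\]
\end{proposition}
\begin{proof}
\emph{Step 1: a decay region.}
Let $\Pi:=N+C_2\rho$ with $C_2:=2C_1/(\gmax-\bn)$.
Along an optimal process $\rho\le N$, $\dot\rho=(\beta S-\gamma)I$ and $\dot\Pi\le C\Pi$.
By \eqref{eq:growth} we have $\dot\Pi\le-\omega N/2\le-c\Pi$ whenever $\zeta$ lies in
\[
D:=\{v\le v_0\}\cup\{\gamma\ge(\bn+\gmax)/2\},
\]
provided that $v_0\in(0,\Imax)$ is small.
The set $D$ does not meet $\Sigma$.
We take the neighbourhoods in Lemma~\ref{lem:el} closed, pairwise disjoint and disjoint from $D$.

\emph{Step 2: a uniform alternative.}
There is a $W$ such that, for every optimal process and every $t\in[W,T-W]$, at least one of the following holds:
\begin{itemize}
\item[(i)] $[t-W,t+W]$ contains a $(W,0)$-elastic arc or a free arc;
\item[(ii)] $\zeta(t)$ lies in $D$ or in one of the neighbourhoods.
\end{itemize}
Otherwise, take counterexamples with $W=k\to\infty$ and extract a limit process by the Arzel\`a--Ascoli theorem.
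For large $k$, cases (a) and (d) of Lemma~\ref{lem:class} give (i), by Lemma~\ref{lem:el}, and cases (b) and (c) give (ii).
This is a contradiction.

\emph{Step 3: counting arcs.}
Take an optimal process from $\z^0$.
Let $M\ge W$ dominate the constants in parts 2 and 3 of Lemma~\ref{lem:el}.
Choose $\Lambda\ge W$ of order $\ln T$ with $Me^{-c\Lambda}\le1/T$.
Divide $[W,T-W]$ into blocks of length $\Lambda$ and a shorter remainder.
Call a block \emph{decaying} if $\zeta\in D$ throughout.

Suppose that the other blocks have total length at most $c_1T$, for a sufficiently small constant $c_1$.
Then $\Pi(T)\le Ce^{-cT}$ by Step 1.
For large $T$, continuing with $\un$ for the time $s\le2\sqrt T$ respects the cap and costs at most $s/T$.
This proves the claim in this case.

In the remaining case there are at least $c_1T/\Lambda$ non-decaying blocks.
Each of them contains a time with property (i) or, by connectedness, stays in a single neighbourhood.
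Using every third of these blocks, we find $n\ge cT/\ln T$ non-overlapping arcs that are either all free or all $(M,1/T)$-elastic.

\emph{Step 4: distributing the time.}
For large $T$ we have $2\sqrt T/n\le1/M$.
Change the duration of each arc by $s/n$ and apply \eqref{eq:chain} and \eqref{eq:el}.
With $\bar h$ the mean of the slopes,
\begin{equation}\label{eq:conc}
V_{T+s}(\z^0)-V_T(\z^0)\le\bar hs+\frac{Ms^2}{n}+\frac{|s|}T\le\bar hs+C|s|\frac{\ln T}{\sqrt T}.
\end{equation}
For free arcs $\bar h=\lav$ and we are done.

For elastic arcs, \eqref{eq:conc} also holds for $s\in[-2\sqrt T,0]$.
Take $H'\in[\sqrt T,2\sqrt T]$ from Lemma~\ref{lem:av}.
Dynamic programming gives
\[
V_T(\z^0)-V_{T-H'}(\z^0)\le\bar V(H')\le\lav H'+C\ln T .
\]
Adding \eqref{eq:conc} with $s=-H'$ yields $\bar h\le\lav+C\ln T/\sqrt T$.
Inserting this bound in \eqref{eq:conc} for $s\ge0$ completes the proof. \qed
\end{proof}

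We arrive at the main result.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold and let $\lambda\in(0,1)$.
There are constants $T_0$ and $C$ such that the following holds for all $T\ge T_0$, all $\delta\in(0,\sqrt T]$ and all $\x^0\in\A$.
\begin{enumerate}
\item Algorithm~\ref{alg} is recursively feasible, and the closed loop stays in $\A$.
\item If $E^0+I^0>0$, then
\[
\inf_{\bu\in\U_\infty(\x^0)}\ \liminf_{\tau\to\infty}\frac{J_\tau(\x^0,\bu)}\tau=\lav>0
\]
and
\[
\limsup_{\tau\to\infty}\frac{J_\tau(\x^0,\bu^{\mathrm{MPC}})}\tau\le\lav+C\,\frac{\ln T}{\sqrt T}.
\]
\item If $E^0+I^0>0$, then $I(t)$ does not converge to zero along the closed loop.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The problem $\OCPT$ is feasible on $\A$.
For $T\ge t_0$ its solutions lie in $\A$ by Lemma~\ref{lem:box}.

2. We have $\x^k\in\K\cap\X$ once $k\delta\ge t_0$.
For these $k$, dynamic programming and Proposition~\ref{prop:inc}, applied with the horizon $T-\delta$ and $s=\delta$, give
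\begin{align*}
\int_{k\delta}^{(k+1)\delta}\ell(\x,\bu^{\mathrm{MPC}})\,\dee t&=V_T(\x^k)-V_{T-\delta}(\x^{k+1})\\
&\le V_T(\x^k)-V_T(\x^{k+1})+\delta\Big(\lav+C\frac{\ln T}{\sqrt T}\Big).
\end{align*}
Summing over $k$, as in \cite{Gruene}, and using $V_T\ge0$ proves the bound for the closed loop.
Letting $T\to\infty$ shows that the infimum is at most $\lav$.
Conversely, every $\bu\in\U_\infty(\x^0)$ satisfies $J_\tau(\x^0,\bu)\ge V_{\tau-t_0}(\z(t_0))$ with $\z(t_0)\in\K$.
By Lemma~\ref{lem:av} the infimum is at least $\lav$.

3. Suppose that $I(t)\to0$.
Then $E(t)\to0$ and $N(t)\to0$.
For large $k$ the input $\un$ is feasible in $\OCPT$ at $\x^k$, and its cost tends to zero.
Hence $V_T(\x^k)\to0$ and $\int_{k\delta}^{(k+1)\delta}\Vert\bu^{\mathrm{MPC}}-\un\Vert\,\dee t\to0$.
By \eqref{eq:growth}, $\ln Y$ eventually grows by at least $g\delta/2$ in every step, which is a contradiction. \qed
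\end{proof}

\section{Examples}\label{sec:ex}

First, take the parameters of \cite{Sauerteig,ESSW}: $\bn=0.44$, $\bmin=0.22$, $\gn=1/6.5$, $\gmax=0.5$, $\eta=1/4.6$ and $\Imax=0.05$.
With $a=4$, condition \eqref{eq:A1} reads $6.6(\omega+0.033)\le0.31$, and \eqref{eq:A2} reads $0.66\le1/1.43$.
So Theorem~\ref{thm} applies to every finite mean duration of immunity of at least 72 days.

The second example shows that the theorem goes beyond steady-state operation.
That cyclic lockdowns can exploit the latent period was pointed out in \cite{Karin}.

\begin{proposition}\label{prop:ex}
Let $\eta=1$, $\bn=2$, $\bmin=0.01$, $\gn=1/4$, $\gmax=3$, $\omega=10^{-2}$, $\Imax=10^{-5}$ and $\lambda\in(0,1)$.
Then $\lav\le1.5202\,(1-\lambda)$, whereas $\ell>1.525\,(1-\lambda)$ at every equilibrium in $\X\times\mathbb U$ with $I>0$.
\end{proposition}
\begin{proof}
Assumption~\ref{ass} holds with $a=3$.
At an equilibrium with $I>0$ we have $\gamma=\beta S\le2$ and $N=I(1+\gamma/\eta+\gamma/\omega)<0.003$.
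The squared distance of $\un$ from the line $\gamma=\beta S$ is $(2S-1/4)^2/(1+S^2)$.
This exceeds $1.525$ for $S\ge0.997$.

Now set $S=1$ and $e^w=0$ in \eqref{eq:z}.
The input $\bu_1=(0.01,1)$ keeps $y=0.1$ and gives $\dot w=-0.9$.
The input $\bu_2=(1.21,1)$ keeps $y=1.1$ and gives $\dot w=0.1$.
Their squared distances from $\un$ are $4.5226$ and $1.1866$.

Consider the closed chain that applies $\bu_1$ for the time $\tau$ from $(1,0.1,w^0)$, and then $\bu_2$ for the time $9\tau$ from $(1,1.1,w^0-0.9\tau)$.
As $w^0\to-\infty$, its price tends to $15.202\,(1-\lambda)\tau+2L$.
Repeating the chain and using \eqref{eq:chain} gives $\lav\le1.5202\,(1-\lambda)+L/(5\tau)$.
Let $\tau\to\infty$. \qed
\end{proof}

For these parameters, large $T$ and $E^0+I^0>0$, the closed loop of Theorem~\ref{thm} is cheaper on average than every endemic equilibrium, and it does not eradicate the disease.
Hence the pair of state and input does not converge, although its performance is nearly optimal.

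\section{Conclusions and Perspectives}\label{sec:concl}

Under Assumption~\ref{ass}, and with a positive weight on interventions, MPC without terminal ingredients remains safe when immunity wanes, provided that the horizon is long.
It does not eliminate the disease, but its average cost approaches the best possible value as the horizon grows.
Neither the controller nor the proof needs to know the optimal regime.

Several questions remain.
The constants $T_0$ and $C$ come from a compactness argument and are not explicit, and we do not know whether the rate $\ln T/\sqrt T$ is sharp.
The condition $\bn<\gmax$ lets quarantine enforce the cap without anticipation, which Proposition~\ref{prop:lip} uses in an essential way.
Control by social distancing alone is therefore not covered.
Seasonal transmission also needs a different argument, because slowing a process down would shift it against the seasons.

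\appendix

\section{Proof of Lemma~\ref{lem:holder}}

\begin{proof}
Let $[t,t+r]\subseteq[0,T]$ with $r\le1$, and let $\bar\bu=(\bar\beta,\bar\gamma)\in\mathbb U$ be the mean of $\bu$ on this interval.
Since $f$ is bounded, Lipschitz and affine in $\bu$,
\[
\z(t+r)=\z(t)+rf(\z(t),\bar\bu)+O(r^2).
\]
The affine function $s\mapsto w(t)+s(\eta y(t)-\bar\gamma)$ is therefore at most $\ln\Imax+Cr^2$ at both ends of $[0,r]$, and hence on all of it.

Let $(\tilde\z,\tilde\bu)$ be the capped process from $\z(t)$ with the constant input $\bar\bu$.
As $\tilde y=y(t)+O(r)$,
\[
\tilde w(t+s)=w(t)+s(\eta y(t)-\bar\gamma)+O(r^2)-\int_t^{t+s}(\tilde\gamma-\bar\gamma)\,\dee t' .
\]
Evaluating this at the last contact with the cap, if there is one, gives $\int_t^{t+r}(\tilde\gamma-\bar\gamma)\le Cr^2$.
Consequently $\Vert\tilde\z(t+r)-\z(t+r)\Vert\le Cr^2$.

The state costs of the two processes differ by $O(r^2)$, and
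\[
\int_t^{t+r}\Vert\bu-\un\Vert^2=r\Vert\bar\bu-\un\Vert^2+\int_t^{t+r}\Vert\bu-\bar\bu\Vert^2 .
\]
Optimality and \eqref{eq:chain} thus yield $(1-\lambda)\int_t^{t+r}\Vert\bu-\bar\bu\Vert^2\le Cr^2$.
By Campanato's theorem \cite{Campanato}, a function that satisfies such a bound on all intervals of length $r\le1$ has a representative that is H\"older continuous with exponent $1/2$, with a constant controlled by that of the bound. \qed
\end{proof}

\end{document}
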